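# A Generalization Bound for Every Estimator in Inverse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse optimization (IO) fits the parameters of an objective to observed decisions. For general action sets, existing mismatch guarantees cover particular estimators, chiefly optimizers of a regularizer fixed before the data are seen. Classical uniform convergence fails already with two parameters. We prove a bound that holds for all parameters simultaneously, for arbitrary action sets and arbitrary noise. Suppose a parameter reproduces all but $r$ of $T$ demonstrations and has Tukey depth $h$ in the set of parameters that reproduce the same ones. Then, with confidence $1-\beta$, its mismatch probability is at most
$$
\frac rT+\mathcal O\Big(\frac{\sqrt{r\Gamma}+\Gamma}{T}\Big),\qquad \Gamma=d\log\Big(e+\frac rd\Big)+\log\frac1h+\log\frac1\beta,
$$
where $d$ is the number of parameters. The dependence on depth is tight. In the noiseless case, every consistent estimator therefore becomes minimax optimal once it is moved halfway to the centroid of the consistency set. Some correction is necessary: we show that a recently proposed Polyak-step algorithm can fit the data exactly and still have mismatch arbitrarily close to one. The bound applies to every convex scenario program. Its proof rests on a volumetric counterpart of support constraints, derived from the Santaló and Bourgain–Milman inequalities.

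## 1 Introduction

In a context $s$, a parameter $\theta$ recommends the actions
$$
\mathcal A_\theta(s):=\arg\max_{a\in\mathbb A(s)}\langle\theta,\psi(s,a)\rangle .
$$
The action sets $\mathbb A(s)$ and the feature map $\psi$ are arbitrary. The parameter ranges over a convex set $\Theta$ of dimension $d\ge1$. A learner receives i.i.d. demonstrations $D_T=\{(s_t,a_t)\}_{t=1}^T$ and is judged on a fresh demonstration $(s,a)$ by the mismatch
$$
V(\theta):=\mathbb P\big(\mathcal A_\theta(s)\ne\{a\}\big). \tag{1}
$$
Ties count as errors. Hence $V$ dominates both the set-level mismatch $\mathbb P(a\notin\mathcal A_\theta(s))$ and the action-level mismatch under any tie-breaking rule. The problem is *noiseless* if $V(\theta^\star)=0$ for some $\theta^\star\in\Theta$.

Fatemi, Maskan, Sra and Mohajerin Esfahani (2026) observed that noiseless IO is a convex scenario program. They obtained the optimal rate $(d+\log(1/\beta))/T$ for minimizers of a fixed convex regularizer under the sampled constraints. Their action-level result uses the incenter and requires a consistency set with nonempty interior. Because the regularizer is arbitrary, they expected other ways of finding a consistent parameter to behave similarly in practice. They proposed a Polyak-step method on this basis and left its analysis open.

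This raises a basic question: *which of the parameters that fit the data generalize?* Scenario theory certifies the output of a prescribed rule. VC theory would certify all parameters, but the relevant VC dimension can be infinite when $d=2$. We show that the position of a parameter inside the consistency set is enough to certify it, however it was computed. Our contributions are as follows.

1. **A uniform upper bound.** We bound $V(\theta)$ for all $\theta$ at once, in terms of the training error and the Tukey depth of $\theta$ (Theorem 2.1). The training error has coefficient one, and depth enters through its logarithm. No assumption is made on the noise, the margins, the number of actions or the interior of the consistency set. In the noiseless case, averaging any consistent estimate with the centroid gives the optimal rate (Corollary 2.2).

2. **A matching lower bound in the depth.** Both depth-dependent terms, $\log(1/h)/T$ and $\sqrt{r\log(1/h)}/T$, are necessary in every dimension $d\ge2$ (Theorem 3.1).

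3. **The Polyak-step algorithm.** This method has no distribution-free guarantee, even in $\mathbb R^3$ and even when it terminates at an exactly consistent parameter (Theorem 4.1). Corollary 2.2 repairs such an output.

### 1.1 Related work

**Scenario optimization and compression.** Campi and Garatti (2008) gave the exact violation bound for the optimizer of a convex scenario program. Calafiore (2010) and Campi and Garatti (2011) allow $r$ constraints to be discarded. Related bounds hold for stable compression schemes (Bousquet et al., 2020; Hanneke and Kontorovich, 2021), and Calafiore (2026) gives sharp bounds for LP-type rules. All these results need a few samples that reproduce the decision. The centroid generally has no such subsample, since it can depend on every facet. Guarantees for the whole feasible polytope (Pantazis et al., 2022) are charged for every sample needed to define it, which may be all $T$. We borrow from Bousquet et al. the idea of comparing the full sample with subsamples that contain its support set.

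**Multiclass learning.** With $m$ actions, every consistent linear predictor has mismatch $\tilde{\mathcal O}(d\log m/T)$. Daniely and Shalev-Shwartz (2014) showed that the factor $\log m$ is necessary for some consistent predictors. Our result locates these bad predictors: they must have small depth. The construction in Theorem 3.1 is in the spirit of theirs.

**Central and random consistent hypotheses.** Haussler, Kearns and Schapire (1994) analyze a random consistent classifier when the target is drawn from the learner's prior. PAC-Bayes bounds (McAllester, 1999) apply to a fixed target, but depend on the prior mass of the consistency set, which can be arbitrarily small. Herbrich et al. (2001) proposed the centroid as a classifier. Gilad-Bachrach et al. (2004) connected Tukey depth to learning and used Grünbaum's inequality to compare the centroid with the Bayes classifier. Chen and El Alaoui (2026) compute the asymptotic proportion of good interpolators in specific data models. For arbitrary action sets, we know of no earlier distribution-free mismatch bound for the centroid, at any rate.

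**Quantitative Helly theorems.** Some $2d$ members of a family of convex sets determine the volume of its intersection up to a factor $d^{\mathcal O(d)}$ (Bárány et al., 1982; Naszódi, 2016). A factor $d^{\Omega(d)}$ is unavoidable there. Lemma 2.4 is a fractional variant that loses only $4^d$.

**Table 1.** Distribution-free mismatch bounds at constant confidence, with $\Gamma_0=d\log(e+r/d)$.

| Parameters covered | Bound | Source |
|---|---|---|
| Optimizer of a fixed regularizer | $\mathcal O(d/T)$ | Campi and Garatti (2008); Fatemi et al. (2026) |
| The same, with $r$ discards | $r/T+\mathcal O(\sqrt{r\Gamma_0}+\Gamma_0)/T$ | Calafiore (2010); Campi and Garatti (2011) |
| All consistent parameters, $m$ actions | $\tilde{\mathcal O}(d\log m/T)$ | see Daniely and Shalev-Shwartz (2014) |
| All parameters of depth $h$, any actions, $r$ discards | $r/T+\mathcal O(\sqrt{r\Gamma}+\Gamma)/T$, with $\Gamma=\Gamma_0+\log(1/h)$ | Theorem 2.1 |

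### 1.2 Problem terminology

We identify the affine hull of $\Theta$ with $\mathbb R^d$. A demonstration $(s,a)$ is reproduced exactly by the parameters in
$$
K(s,a):=\{\theta\in\Theta:\ \langle\theta,\psi(s,a')-\psi(s,a)\rangle<0\ \text{ for all }a'\in\mathbb A(s)\setminus\{a\}\}.
$$
This set is convex. It need not be open or closed, and it may be empty. Write $K_t:=K(s_t,a_t)$, and let $K$ be an independent copy, so that $V(\theta)=\mathbb P(\theta\notin K)$.

Our upper bounds use only that the $K_t$ are i.i.d. convex sets. They therefore apply verbatim to the violation probability of any convex scenario program. As is usual in that literature, we assume that the sets and kernels below depend measurably on the data.

For $I\subseteq[T]$, let $\mathcal C_I:=\bigcap_{t\in I}K_t$, with $\mathcal C_\emptyset:=\mathbb R^d$. If $\mathcal C_I$ is nonempty and bounded, $\pi_I$ is the uniform distribution on it, with respect to Lebesgue measure on its affine hull. For a singleton this is a point mass. In all other cases, $\pi_I$ is the zero measure.

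For a set $R\subseteq[T]$ of *discarded* demonstrations, put $\mathcal C^R:=\mathcal C_{[T]\setminus R}$ and $\pi^R:=\pi_{[T]\setminus R}$. The *consistency set* is $\mathcal C:=\mathcal C^\emptyset$.

**Definition 1.1 (Depth).** The Tukey depth of $\theta$ after discarding $R$ is
$$
h_R(\theta):=\inf\{\pi^R(H):\ H\text{ is a closed halfspace containing }\theta\}.
$$

Depth is affine invariant and is determined by the data. It is positive only on the relative interior of $\mathcal C^R$. When $\pi^R\ne0$, let $\bar\theta_R$ be the centroid of $\mathcal C^R$. For every $\hat\theta$ in the closure of $\mathcal C^R$ and every $\eta\in(0,1]$,
$$
h_R\big(\eta\bar\theta_R+(1-\eta)\hat\theta\big)\ge\eta^d/e. \tag{2}
$$
Indeed, this point is the centroid of $\eta\,\mathcal C^R+(1-\eta)\hat\theta$, a convex subset of the closure of $\mathcal C^R$ with mass at least $\eta^d$. Grünbaum's inequality (Fact A.4) then gives (2).

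## 2 Generalization Guarantees

We first state the uniform bound and its consequences, and then the results on which it rests. The proofs are in Appendix B.

### 2.1 Uniform mismatch upper bound

**Theorem 2.1 (Depth controls mismatch).** There is a universal constant $c\le500$ with the following property. Fix any distribution of demonstrations, any $T\ge1$ and any $\beta\in(0,1)$. With probability at least $1-\beta$, simultaneously for all $R\subseteq[T]$ and all $\theta$ with $h_R(\theta)>0$,
$$
V(\theta)\le\frac{|R|}{T}+c\,\frac{\sqrt{|R|\,\Gamma}+\Gamma}{T},
\qquad
\Gamma:=d\log\Big(e+\frac{|R|}d\Big)+\log\frac1{h_R(\theta)}+\log\frac1\beta. \tag{3}
$$

Both $\theta$ and $R$ may be chosen after seeing the data, by any procedure. A natural choice of $R$ is the set of demonstrations that $\theta$ fails to reproduce, so that $|R|/T$ is its training error. One may also discard nearly active constraints to increase the depth.

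Up to constants, (3) is the sampling-and-discarding bound with the single extra term $\log(1/h_R(\theta))$. That term is absorbed whenever the depth is at least $e^{-\mathcal O(d)}$.

**Corollary 2.2 (Noiseless IO).** Suppose the problem is noiseless and $\Theta$ is bounded. Let $\bar\theta$ be the centroid of $\mathcal C$. Each of the following holds with probability at least $1-\beta$.

(a) For every $\eta\in(0,1]$ and every $\hat\theta\in\Theta$ with $a_t\in\mathcal A_{\hat\theta}(s_t)$ for all $t$,
$$
V\big(\eta\bar\theta+(1-\eta)\hat\theta\big)\le c\,\frac{2d\log(e/\eta)+\log(1/\beta)}{T}.
$$

(b) For every $\gamma\in(0,1)$, all $\theta\in\mathcal C$ outside a set of relative volume at most $\gamma$ satisfy
$$
V(\theta)\le\frac{8}{3T}\Big(6d+\log\frac1{\beta\gamma}\Big).
$$

With $\eta=1/2$, part (a) turns every consistent estimator into an optimal one. The original estimator may produce ties, use a data-dependent regularizer, or be adversarial. The guarantee is at the action level and needs no interior condition. Since actions are invariant under positive scaling, an unconstrained parameter can always be restricted to the unit ball.

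**Remark 2.3 (Certifying depth).** A lower bound on the depth suffices in (3). Suppose $E$ is an origin-symmetric convex set, $\theta+E$ lies in the closure of $\mathcal C^R$, and $\mathcal C^R$ is bounded and lies in a translate of $\alpha E$, where $\alpha\ge1$. Then $h_R(\theta)\ge\alpha^{-d}/2$. Thus any solver that returns a consistent point with an $\alpha$-rounding ellipsoid obtains the bound $\mathcal O((d\log(e\alpha)+\log(1/\beta))/T)$. When $E$ is a ball, this is a margin bound in which the margin is compared with the diameter of the consistency set. A covering argument would compare it with the diameter of $\Theta$, and that ratio has no distribution-free bound.

### 2.2 Support constraints for volume

Scenario theory uses the fact that $d$ constraints determine an optimizer. No bounded number of constraints determines the uniform distribution on $\mathcal C$. The following deterministic lemma provides a substitute.

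**Lemma 2.4 (Random support set).** Let $K_1,\dots,K_n\subseteq\mathbb R^d$ be convex sets whose intersection $\mathcal C$ is nonempty and bounded. Define $\pi_I$ as in Section 1.2. There is a random set $B\subseteq[n]$, always of size at most $2d$, such that
$$
\pi_I(\mathcal C)\ge4^{-d}\,\mathbb P(B\subseteq I)\qquad\text{for every }I\subseteq[n].
$$

For example, keep each constraint with probability $1/2$ and sample uniformly from the resulting feasible set. With probability at least $16^{-d}$, the sampled point satisfies all $n$ constraints, however large $n$ is.

The proof passes to polar bodies. There the intersection becomes a convex hull, and Carathéodory's theorem gives each point a support set of size at most $d$. The Santaló and Bourgain–Milman inequalities carry the resulting volume estimate back.

Using the lemma, a subsample can serve as a prior that is tested on the remaining data. This gives an exponential moment bound.

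**Proposition 2.5 (Exponential moment).** For each $u\in(0,1/2]$ there is a random variable $W_u\ge0$ with $\mathbb EW_u\le1$ such that, for all $R\subseteq[T]$,
$$
\int\exp\big(u(1-u^2)\,T\,V(\theta)\big)\,d\pi^R(\theta)\le W_u\,u^{-8d}\exp\big((u+2u^2)|R|\big).
$$

### 2.3 From averages to individual parameters

If a convex set excludes $\theta$, it excludes at least one of $\theta+v$ and $\theta-v$. Such pairs form a null set, so Proposition 2.5 says nothing about them. A small perturbation gives them a density and almost preserves the exclusion property.

**Lemma 2.6 (Witness pairs).** Suppose $h:=h_R(\theta)>0$ and $u\in(0,1/2]$. There is a random pair $(X,Y)$ whose law has density at most $u^{-3d}h^{-2}$ with respect to $\pi^R\otimes\pi^R$, such that
$$
\mathbb P(X\in G\text{ and }Y\in G)\le u\qquad\text{for every convex set }G\not\ni\theta .
$$

Theorem 2.1 follows by applying Proposition 2.5 to the sets $K_t\times K_t$ and changing measure to a witness pair.

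## 3 Tightness of the Guarantees

When $R=\emptyset$, the terms $d/T$ and $\log(1/\beta)/T$ are necessary for every learner (Ehrenfeucht et al., 1989; Fatemi et al., 2026). In particular, they are necessary for the centroid, whose depth is at least $1/e$. We now show that both depth-dependent terms are necessary as well.

**Theorem 3.1 (Tightness in the depth).** Let $d\ge2$, let $r\ge0$ be an integer, and let $L\ge d$. Suppose that
$$
\varepsilon:=\frac{r+\sqrt{rL}+L}{T}\le\frac12 .
$$
There is a noiseless IO instance with $\dim\Theta=d$ and finite action sets such that, with probability at least $1-e^{-2}$, some $R$ and $\theta$ satisfy
$$
|R|\le r,\qquad h_R(\theta)\ge e^{-40L},\qquad \mathbb P\big(a\notin\mathcal A_\theta(s)\big)\ge\varepsilon .
$$

*Proof.* Put $M:=\lceil8e^{8L}\rceil$ and $\eta:=M^{-2/(d-1)}/6$. A cap of Euclidean radius $\sqrt{6\eta}<1$ on the unit sphere of $\mathbb R^d$ has normalized area at most $(6\eta)^{(d-1)/2}=1/M$. A maximal separated set therefore contains unit vectors $p_1,\dots,p_M$ at pairwise distances greater than $\sqrt{6\eta}$. Equivalently, $\langle p_i,p_j\rangle<1-3\eta$ for $i\ne j$.

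Let $\Theta=\{(1,x):\|x\|_2\le1\}$ and $\theta^\star=(1,0)$. A context is a set $s\subseteq[M]$ that contains each index independently with probability $\varepsilon$. Its actions are $\{0\}\cup s$, with features
$$
\psi(s,0)=0,\qquad\psi(s,j)=(-(1-3\eta),\,p_j).
$$
The unique optimal action under $\theta^\star$ is always $0$.

The counts $N_j:=|\{t:j\in s_t\}|$ are independent $\mathrm{Bin}(T,\varepsilon)$ variables. The binary relative entropy satisfies
$$
T\,\mathrm{kl}(r/T\,\|\,\varepsilon)\le\frac{(T\varepsilon-r)^2}{T\varepsilon(1-\varepsilon)}\le\frac{2(\sqrt{rL}+L)^2}{r+L}\le4L.
$$
Fact A.6 gives $\mathbb P(N_j\le r)\ge e^{-8L}/4\ge2/M$. Hence, with probability at least $1-e^{-2}$, some $j$ has $N_j\le r$.

For this $j$, take $R=\{t:j\in s_t\}$. By the separation of the $p_i$, we have $(1,p_j)\in\mathcal C^R$. Let $\theta=(1,x):=\eta\bar\theta_R+(1-\eta)(1,p_j)$. By (2),
$$
\log\frac1{h_R(\theta)}\le1+d\log6+\frac{2d}{d-1}\log M\le1+d\log6+4(\log9+8L)\le40L .
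$$
Finally, $\langle x,p_j\rangle\ge1-2\eta>1-3\eta$. Under $\theta$, action $j$ thus strictly beats action $0$ whenever $j\in s$. This happens with probability $\varepsilon$. ∎

So (3) is tight up to constants once $\log(1/h)$ exceeds a sufficiently large multiple of the other terms in $\Gamma$. For $r=0$, the worst-case mismatch among parameters of depth at least $h\le1/e$ has order
$$
\min\Big\{1,\ \frac{d+\log(1/h)+\log(1/\beta)}{T}\Big\},
$$
for all $d\ge2$ and all $\beta$ below a universal constant.

## 4 The Parameter-free Algorithm

The method of Fatemi et al. (2026) minimizes
$$
f_T(\theta)=\max_{t\le T}\ \max_{a\in\mathbb A(s_t)}\langle\theta,\psi(s_t,a)-\psi(s_t,a_t)\rangle .
$$
While $f_T(\theta)>0$, it selects a maximizing feature difference $\delta$ and updates
$$
\theta\leftarrow\theta-\frac{\langle\theta,\delta\rangle}{\|\delta\|_2^2}\,\delta. \tag{4}
$$
In their experiments, $T$ steps generalize about as well as an exact solver. However, each step lands on a constraint hyperplane, where the depth is zero. The next result shows that the method can then overfit.

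**Theorem 4.1 (Overfitting of the Polyak-step method).** Fix $T\ge1$, $\gamma\in(0,1)$ and a nonzero starting point in $\mathbb R^3$. There is a noiseless instance with finitely many contexts and actions such that, for every dataset of size $T$:

(a) the iteration (4) reaches a nonzero point with $f_T=0$ in at most $T+2$ steps;

(b) every iterate, including the last, has set-level mismatch at least $1-\gamma$.

The proof is in Appendix B.6. The trajectory records which contexts were observed, and the final point fails on exactly the other contexts.

Now let $\Theta$ be a ball centered at the origin that contains the starting point. It contains all iterates, because (4) is an orthogonal projection. By Corollary 2.2(a), the midpoint between the final iterate and the centroid of $\mathcal C$ has mismatch $\mathcal O(\log(e/\beta)/T)$.

## 5 Limitations and Concluding Remarks

Depth in the consistency set gives a mismatch certificate that does not depend on how the estimate was computed. Several questions remain.

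**Boundary estimators.** Theorem 2.1 is vacuous at depth zero, as any uniform bound must be by Theorem 3.1. It complements scenario theory, which certifies specific boundary points.

**Constants and discards.** The constant $c$ is far from optimized. We have also not shown that the factor $\log(e+r/d)$ is necessary for deep parameters when $r\gg d$.

**Computation.** Exact depths and centroids are expensive to compute. Inequality (2) and Remark 2.3 show that crude substitutes suffice, and it would be useful to find the cheapest one.

**Well-scaled instances.** The instance in Theorem 4.1 depends on $T$ and has features of very different sizes. It does not rule out guarantees for (4) under further assumptions.

## Appendix A. Background and Helpful Lemmas

We write $\operatorname{vol}$ for volume in $\mathbb R^k$ and $\omega_k$ for the volume of the unit ball. The polar of $Q$ is $Q^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in Q\}$. Besides elementary convexity, we use the following classical results.

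**Fact A.1 (Steinitz).** A finite set that positively spans $\mathbb R^m$ has a subset of size at most $2m$ that does so.

**Fact A.2 (Santaló; Bourgain–Milman).** Every origin-symmetric convex body $S\subset\mathbb R^k$ satisfies
$$2^{-k}\omega_k^2\le\operatorname{vol}(S)\operatorname{vol}(S^\circ)\le\omega_k^2.$$
The constant in the lower bound follows from Kuperberg (2008).

**Fact A.3 (Rogers and Shephard, 1958).** If a convex body $Q\subset\mathbb R^k$ contains $0$, then $\operatorname{vol}(\operatorname{conv}(Q\cup-Q))\le2^k\operatorname{vol}(Q)$.

**Fact A.4 (Grünbaum, 1960).** A closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.

**Fact A.5 (Prékopa).** Marginals and convolutions of log-concave densities are log-concave. So is the tail function of a log-concave density on $\mathbb R$.

**Fact A.6 (Binomial lower tail).** For $\varepsilon\in(0,1)$ and an integer $0\le r<T\varepsilon$,
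$$\mathbb P(\mathrm{Bin}(T,\varepsilon)\le r)\ge\tfrac14\exp\big(-2T\,\mathrm{kl}(r/T\,\|\,\varepsilon)\big).$$
This is immediate for $r=0$. For $r\ge1$, Zubkov and Serov (2013) give the lower bound $\Phi(-\sqrt{2T\,\mathrm{kl}(r/T\,\|\,\varepsilon)})$, where $\Phi$ is the standard normal distribution function. It remains to use $\Phi(-x)\ge e^{-x^2}/4$.

The next lemma is a tilted form of an inequality of Milman and Pajor (2000). Its proof adapts the entropy argument of Huang et al. (2022).

**Lemma A.7 (Depth gives a symmetric subset).** Let $Q\subset\mathbb R^k$ be a convex body in which $0$ has Tukey depth $h>0$. Then $\operatorname{vol}(Q\cap-Q)\ge2^{-k}h\operatorname{vol}(Q)$.

*Proof.* Since $0$ is interior to $Q$, the function $\lambda\mapsto\int_Qe^{\langle\lambda,x\rangle}dx$ is coercive. Let $\lambda$ minimize it, with value $Z$. By first-order optimality, the density $p(x)=e^{\langle\lambda,x\rangle}\mathbf 1_Q(x)/Z$ has mean zero. Integrating only over $\{\langle\lambda,x\rangle\ge0\}$ gives $Z\ge h\operatorname{vol}(Q)$.

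The average of two independent draws from $p$ has density $g(x)=2^k\int p(x+v)p(x-v)\,dv$. This density is log-concave, is supported on $Q$, and has mean zero. Moreover, $g(0)=2^k\operatorname{vol}(Q\cap-Q)/Z^2$. Jensen's inequality and the nonnegativity of relative entropy give
$$
\log g(0)\ge\int g\log g\ge\int g\log p=-\log Z .
$$
Hence $\operatorname{vol}(Q\cap-Q)\ge2^{-k}Z$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 2.4

Translate so that $0$ lies in the relative interior of $\mathcal C$. Let $E$ be the linear span of $\mathcal C$ and let $k=\dim E$.

**Step 1: fixing the affine hull.** We find a deterministic set $B_1$ with $|B_1|\le2(d-k)$ and $\mathcal C_{B_1}\subseteq E$. Statements of this kind are classical (Katchalski, 1971). We include a proof that covers sets that are not closed.

If $k=d$, take $B_1=\emptyset$. Otherwise, consider the convex cones $G_i=\{\lambda x:\lambda\ge0,\ x\in K_i\}$. Each contains $E$. If $x$ belongs to all of them, a small positive multiple of $x$ lies in $\mathcal C$. Thus $\bigcap_iG_i=E$.

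Let $B_1$ be inclusion-minimal with $\bigcap_{i\in B_1}G_i=E$. For each $i\in B_1$, choose $y_i\notin E$ that lies in $G_j$ for all $j\in B_1\setminus\{i\}$. Define
$$
G_j':=E+\operatorname{cone}\{y_i:i\in B_1\setminus\{j\}\}\subseteq G_j,\qquad j\in B_1 .
$$
These cones also intersect in $E$. Each is polyhedral and contains $E$, so it is a finite intersection of halfspaces through $0$ with normals in $E^\perp$. Taken together, these normals positively span $E^\perp$.

By Fact A.1, at most $2(d-k)$ of the normals suffice. Hence some $B'\subseteq B_1$ with $|B'|\le2(d-k)$ satisfies $\bigcap_{j\in B'}G_j'=E$. If there were an index $i\in B_1\setminus B'$, then $y_i$ would lie in this intersection, which is impossible. So $B_1=B'$.

If $k=0$, take $B=B_1$. Every $I\supseteq B_1$ then has $\mathcal C_I=\mathcal C=\{0\}$, and the lemma follows. From now on assume $k\ge1$. All volumes, interiors and polars are taken in $E$.

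**Step 2: support sets in the polar.** Let $Q_i$ be the closure of $K_i\cap E$. Put $Q_I=\bigcap_{i\in I}Q_i$, with $Q_\emptyset=E$, and $Q=Q_{[n]}$. The origin is interior to every $K_i\cap E$. Consequently, $Q_I$ is the closure of $\mathcal C_I$ whenever $I\supseteq B_1$, and each $Q_i^\circ$ is compact. For nonempty $I$,
$$
Q_I^\circ=\operatorname{conv}\bigcup_{i\in I}Q_i^\circ .
$$
Both $Q$ and $Q^\circ$ are convex bodies with $0$ in their interiors.

Every $y\in Q^\circ$ lies on a segment from $0$ to a boundary point $y'$ of $Q^\circ$. Apply Carathéodory's theorem inside a supporting hyperplane at $y'$. It shows that $y'$ is a convex combination of at most $k$ points of $\bigcup_iQ_i^\circ$. Hence $y\in Q_{B(y)}^\circ$ for some set $B(y)$ of size at most $k$. We take the first such set in a fixed order, which makes $y\mapsto B(y)$ measurable.

Draw $Y$ uniformly from $Q^\circ\cap-Q^\circ$, and set
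$$
B:=B_1\cup B(Y)\cup B(-Y).
$$
Then $|B|\le2(d-k)+2k=2d$.

**Step 3: comparing volumes.** Fix $I$. If $I\not\supseteq B_1$, then $\mathbb P(B\subseteq I)=0$ and there is nothing to prove. Otherwise, the event $B\subseteq I$ implies $\pm Y\in Q_I^\circ$, so
$$
\mathbb P(B\subseteq I)\le\frac{\operatorname{vol}(Q_I^\circ\cap-Q_I^\circ)}{\operatorname{vol}(Q^\circ\cap-Q^\circ)} .
$$
If $Q_I$ is unbounded, it contains a ray from $0$. The set in the numerator is orthogonal to this ray, so it has volume zero.

Suppose $Q_I$ is bounded. The set $Q_I^\circ\cap-Q_I^\circ$ is the polar of $\operatorname{conv}(Q_I\cup-Q_I)$, and likewise for $Q$. Facts A.2 and A.3 give
$$
\operatorname{vol}(Q_I^\circ\cap-Q_I^\circ)\le\frac{\omega_k^2}{\operatorname{vol}(Q_I)},
\qquad
\operatorname{vol}(Q^\circ\cap-Q^\circ)\ge\frac{4^{-k}\omega_k^2}{\operatorname{vol}(Q)} .
$$
Therefore $\mathbb P(B\subseteq I)\le4^k\operatorname{vol}(Q)/\operatorname{vol}(Q_I)=4^k\pi_I(\mathcal C)$. ∎

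### B.2 Proof of Proposition 2.5

Let $I\subseteq[T]$ contain each index independently with probability $u^2$, independently of the data. Define
$$
W_u:=\mathbb E_I\int\prod_{t\notin I}\Big[(1-u)^{\mathbf 1\{\theta\notin K_t\}}\,e^{uV(\theta)}\Big]\,d\pi_I(\theta).
$$
For fixed $I$ and $\theta$, the factors are independent of each other and of $\pi_I$. Each has mean $(1-uV(\theta))e^{uV(\theta)}\le1$. Since $\pi_I$ has mass at most one, Tonelli's theorem gives $\mathbb EW_u\le1$.

Now fix the data and a set $R$ with $\pi^R\ne0$, and put $r=|R|$. Apply Lemma 2.4 to $(K_t)_{t\notin R}$. This gives a random set $B\subseteq[T]\setminus R$, which we take independent of $I$.

If $I\cap R=\emptyset$, then $\mathcal C^R\subseteq\mathcal C_I$, and the restriction of $\pi_I$ to $\mathcal C^R$ equals $\pi_I(\mathcal C^R)\,\pi^R$. Both measures vanish if $\mathcal C_I$ is unbounded or has larger dimension than $\mathcal C^R$. A point of $\mathcal C^R$ violates at most $r$ constraints. Keeping only these $I$, and integrating only over $\mathcal C^R$, we obtain
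$$
W_u\ge4^{-d}(1-u)^r\int\mathbb E_{B,I}\Big[\mathbf 1\{B\subseteq I,\ I\cap R=\emptyset\}\,e^{uV(\theta)(T-|I|)}\Big]\,d\pi^R(\theta).
$$

Given $B$, the event in the indicator has probability at least $u^{4d}(1-u^2)^r$. Conditionally on that event, the mean of $T-|I|$ is
$$
r+(1-u^2)(T-r-|B|)\ge(1-u^2)(T-2d).
$$
Jensen's inequality and $2uV(\theta)\le1$ now give
$$
W_u\ge(4e)^{-d}u^{4d}\big[(1-u)(1-u^2)\big]^r\int e^{u(1-u^2)TV(\theta)}\,d\pi^R(\theta).
$$

It remains to simplify the constants. Since $u\le1/2$, we have $4e\le u^{-4}$. The function $\big(-\log[(1-u)(1-u^2)]-u\big)/u^2$ has a power series with nonnegative coefficients, and its value at $1/2$ is below $2$. Hence $-\log[(1-u)(1-u^2)]\le u+2u^2$, and the claim follows. ∎

### B.3 Proof of Lemma 2.6

Translate so that $\theta=0$. Since $h>0$, the origin is in the relative interior of $\mathcal C^R$. If $\mathcal C^R=\{0\}$, take $X=Y=0$. Otherwise, work in the span $E$ of $\mathcal C^R$, of dimension $k\ge1$. Let $Q$ be the closure of $\mathcal C^R$.

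Draw $U$ and $U'$ independently and uniformly from $S:=Q\cap-Q$, and put
$$
X=(1-u)U+uU',\qquad Y=-(1-u)U+uU' .
$$
Both points lie in $S$. The map $(U,U')\mapsto(X,Y)$ has determinant $(2u(1-u))^k\ge u^k$. By Lemma A.7, the density of $(X,Y)$ with respect to $\pi^R\otimes\pi^R$ is at most
$$
u^{-k}\Big(\frac{\operatorname{vol}(Q)}{\operatorname{vol}(S)}\Big)^2\le u^{-k}4^kh^{-2}\le u^{-3d}h^{-2}.
$$

Let $G$ be convex with $0\notin G$. There is a nonzero linear functional $\ell$ on $E$ with $\ell\ge0$ on $G\cap E$. If both $X$ and $Y$ lie in $G$, then
$$
(1-u)\,|\ell(U)|\le u\,\ell(U').
$$
The density $p$ of $\ell(U)$ is even and log-concave, so it is maximal at $0$. Its tail function is log-concave, with value $1/2$ and derivative $-p(0)$ at $0$. Thus $\mathbb P(\ell(U')>x)\le\frac12e^{-2p(0)x}$ for $x\ge0$, and $\mathbb E[\ell(U')_+]\le1/(4p(0))$. Conditioning on $U'$ gives
$$
\mathbb P(X,Y\in G)\le2p(0)\,\frac{u}{1-u}\,\mathbb E[\ell(U')_+]\le\frac{u}{2(1-u)}\le u .\qquad∎
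$$

### B.4 Proof of Theorem 2.1

Apply Proposition 2.5 to the i.i.d. convex sets $K_t\times K_t\subseteq\mathbb R^{2d}$. Their violation probability is $V_2(x,y)=\mathbb P(x\notin K\text{ or }y\notin K)$. After discarding $R$, the uniform distribution on their intersection is $\pi^R\otimes\pi^R$.

Let $\mathcal U=\{2^{-j}:j\ge1\}$. By Markov's inequality and a union bound, with probability at least $1-\beta$ we have $W_u\le1/(u\beta)$ for all $u\in\mathcal U$. Fix data in this event.

Take any $R$ and $\theta$ with $h=h_R(\theta)>0$, and put $r=|R|$. For $u\in\mathcal U$, let $(X,Y)$ be the pair from Lemma 2.6. Applying that lemma to each realization of $K$ that excludes $\theta$ gives
$$
\mathbb E\,V_2(X,Y)\ge(1-u)V(\theta).
$$
Jensen's inequality, the density bound and Proposition 2.5 then yield
$$
\exp\big(u(1-u)(1-u^2)TV(\theta)\big)\le\mathbb E\,e^{u(1-u^2)TV_2(X,Y)}\le\frac{u^{-3d}}{h^2}\cdot\frac{u^{-16d}}{u\beta}\,e^{(u+2u^2)r}.
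$$

On $[0,1/2]$ we have
$$
\frac1{(1-u)(1-u^2)}\le\frac83,\qquad\frac{1+2u}{(1-u)(1-u^2)}\le1+9u .
$$
For the second inequality, the left side is convex, so it suffices to check the two endpoints. Taking logarithms, we obtain for every $u\in\mathcal U$
$$
TV(\theta)\le r+9ur+\frac8{3u}\Big(20d\log\frac1u+2\log\frac1h+\log\frac1\beta\Big). \tag{5}
$$

Choose $u\in\mathcal U$ with
$$\tfrac14\sqrt{\Gamma/(r+\Gamma)}<u\le\tfrac12\sqrt{\Gamma/(r+\Gamma)}.$$
Since $\Gamma\ge d$, we have $\log(1/u)\le\log4+\frac12\log(1+r/d)\le2\log(e+r/d)$. The bracket in (5) is therefore at most $40\Gamma$, and
$$
TV(\theta)\le r+\tfrac92\sqrt{r\Gamma}+\tfrac{1280}3\sqrt{\Gamma(r+\Gamma)}\le r+500\big(\sqrt{r\Gamma}+\Gamma\big).\qquad∎
$$

### B.5 Proof of Corollary 2.2

Almost surely $\theta^\star\in\mathcal C$, so $\mathcal C$ is nonempty and bounded.

For (a), the parameter $\hat\theta$ satisfies the inequalities defining $\mathcal C$ weakly, and $\theta^\star$ satisfies them strictly. The open segment between them lies in $\mathcal C$, so $\hat\theta$ lies in the closure of $\mathcal C$. Apply Theorem 2.1 with $R=\emptyset$. By (2),
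$$
\Gamma\le d+1+d\log(1/\eta)+\log(1/\beta)\le2d\log(e/\eta)+\log(1/\beta).
$$

For (b), apply Proposition 2.5 with $u=1/2$ and $R=\emptyset$. With probability at least $1-\beta$,
$$\int e^{3TV/8}\,d\pi^\emptyset\le2^{8d}/\beta\le e^{6d}/\beta.$$
Markov's inequality under $\pi^\emptyset$ completes the proof. ∎

### B.6 Proof of Theorem 4.1

The update (4) projects $\theta$ orthogonally onto $\delta^\perp$. The size of a feature therefore affects which constraint is selected, but not the resulting step. Let $e_1,e_2,e_3$ be the standard basis. By rotation and scaling, assume that the starting point is $e_1+e_3$. Take $\theta^\star=e_2$, and let the contexts be uniform on $[N]$, where $N\ge T/\gamma$.

**Encoding the sample.** Define
$$e(\phi)=(\cos\phi,\sin\phi,0),\qquad n(\phi)=(\sin\phi,-\cos\phi,0).$$
For $\rho>0$, we have $\langle\rho\,e(\phi')+e_3,n(\phi)\rangle=\rho\sin(\phi-\phi')$. Projecting $\rho\,e(\phi')+e_3$ onto $n(\phi)^\perp$ gives $\rho\cos(\phi-\phi')\,e(\phi)+e_3$.

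Take angles $0=\phi_0<\phi_1<\dots<\phi_N<\phi_{N+1}=\pi/4$. For $\sigma=\{i_1<\dots<i_j\}\subseteq[N]$, put $i_0=0$, $i_{j+1}=N+1$, and
$$
\rho_\sigma=\prod_{l=0}^{j}\cos(\phi_{i_{l+1}}-\phi_{i_l}),\qquad y_\sigma=\rho_\sigma\,e(\pi/4)+e_3 .
$$
As an analytic function of $(\phi_1,\dots,\phi_N)$, the number $\rho_\sigma$ depends on exactly the variables indexed by $\sigma$. These functions are therefore distinct, and we can choose the angles so that all the values $\rho_\sigma$ differ.

Let $b_\sigma$ be the unit vector in the direction $(\rho_\sigma/\sqrt2,0,1)$. The $b_\sigma$ are distinct and orthogonal to $e_2$. Moreover, $y_\sigma=\alpha_\sigma e_2+\alpha'_\sigma b_\sigma$ with $0<\alpha_\sigma<\alpha'_\sigma$. Choose $\kappa\in(0,1)$ larger than all $\langle b_\sigma,b_\tau\rangle$ with $\sigma\ne\tau$.

**The instance.** Let $\xi>0$ be small. In context $s$, the expert's action has feature $0$. The other actions have the features

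- $\xi^s\,n(\phi_s)$;
- $\xi^{N+1}\,n(\phi_{N+1})$;
- $\xi^{N+2}\,(b_\tau-e_2)$, for every $\tau\subseteq[N]$;
- $\xi^{N+3}\,(b_\tau-\kappa e_2)$, for every $\tau\subseteq[N]$ with $s\notin\tau$.

Each of these has a negative inner product with $\theta^\star$, so the expert's action is uniquely optimal. Call the exponent of $\xi$ the *level* of a feature. Call a feature *violated* at $\theta$ if its inner product with $\theta$ is positive.

**The trajectory.** Let $\sigma=\{i_1<\dots<i_j\}$ be the set of observed contexts. First consider the rule that selects, among the observed features, the most violated one at the lowest violated level.

This rule projects successively along $n(\phi_{i_1}),\dots,n(\phi_{i_j}),n(\phi_{N+1})$, and arrives at $y_\sigma$. No feature of level at most $N+1$ is violated there. At level $N+2$, the quantity
$$
\langle y_\sigma,b_\tau-e_2\rangle=\alpha'_\sigma\langle b_\sigma,b_\tau\rangle-\alpha_\sigma
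$$
is uniquely maximized at $\tau=\sigma$, where it is positive. The next iterate is therefore
$$x_\sigma=\tfrac12(\alpha_\sigma+\alpha'_\sigma)(e_2+b_\sigma).$$

For $\phi\in[0,\pi/4]$, we have $\langle e_2+b_\sigma,n(\phi)\rangle\le\sin\phi-\cos\phi\le0$. In addition,
$$
\langle e_2+b_\sigma,\,b_\tau-e_2\rangle=\langle b_\sigma,b_\tau\rangle-1\le0,\qquad
\langle e_2+b_\sigma,\,b_\tau-\kappa e_2\rangle=\langle b_\sigma,b_\tau\rangle-\kappa .
$$
The last quantity is positive exactly when $\tau=\sigma$. The corresponding feature occurs exactly in the contexts outside $\sigma$. Hence $f_T(x_\sigma)=0$, and the rule stops after $|\sigma|+2\le T+2$ steps.

Over all $\sigma$, these trajectories contain finitely many points, none of which depends on $\xi$. For sufficiently small $\xi$, the selected feature at each of these points is therefore the unique most violated observed feature. So the rule coincides with (4), which proves (a).

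Every iterate before $x_\sigma$ violates a feature of level $N+1$ or $N+2$. These features occur in all contexts, so such an iterate has set-level mismatch one. The set-level mismatch of $x_\sigma$ is $1-|\sigma|/N\ge1-\gamma$. This proves (b). ∎
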